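# On the Dynamics Beyond the Unhinged Loss: Which Losses Lead to Neural Collapse?

Claude

*Autonomous unpublished manuscript*

## Abstract

In the layer-peeled model, gradient flow under the unhinged loss remembers its initialization and generically misses the simplex equiangular tight frame of Neural Collapse. This raises the question of which losses do collapse. We answer it for smooth convex pairwise margin losses, a family containing the unhinged, logistic, exponential and squared hinge losses. The deciding quantity is the slope of the loss at infinity. If this slope is nonzero, almost no initialization collapses. If it is zero, however slowly it is approached, then under any amount of explicit feature regularization almost every initialization collapses, provided the features are wide enough. At every width that can hold the simplex, the same is true of generic small initializations and of almost every run whose loss gradient vanishes. These convergence results extend to a larger class that contains cross-entropy. Without regularization, collapse has positive probability exactly when the slope tends to zero and never reaches it. All results concern the exact joint flow of features and prototypes.

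## 1 Introduction

Deep classifiers trained past zero error develop a rigid geometry. The features of each class concentrate at one point, these points form a simplex equiangular tight frame (ETF), and the classifier aligns with them (Papyan et al., 2020). This phenomenon, Neural Collapse, is usually studied in the layer-peeled model, where last-layer features are free variables (Fang et al., 2021; Mixon et al., 2022).

For linear predictors, the influence of the loss on the implicit bias is well understood. Exponential tails select the maximum-margin direction (Soudry et al., 2018), and general decreasing convex losses follow their regularization path (Z. Ji et al., 2020). These arguments use convexity in the parameters, which is lost when features are trained.

With trained features, results for a whole family of losses are known under weight decay on both features and classifier. J. Zhou et al. (2022) show that the global minimizers then collapse and, for convex losses, that the landscape is benign. Otherwise the parameters typically diverge, and the analyses treat one loss at a time (Table 1). Recent extensions vary the architecture (Min et al., 2025; Garrod et al., 2026). X. Zhou et al. (2023) solved the flow exactly for the unhinged loss and found a limit that depends on the initialization. Their result shows that the loss matters. It does not say whether the unhinged loss is an isolated exception, or whether collapse needs something as special as an exponential tail.

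| Reference | Contribution | Restriction | Loss |
|---|---|---|---|
| J. Zhou et al. (2022) | Optima and landscape | Decay on all variables | A family |
| Mixon et al. (2022) | Dynamics | Linearization | MSE |
| Han et al. (2022) | Dynamics | Central path | MSE |
| W. Ji et al. (2022) | Limits are KKT points | Data already fitted | CE |
| Garrod et al. (2025) | Convergence to collapse | Hadamard initialization | CE |
| X. Zhou et al. (2023) | Closed-form dynamics | Linear loss | Unhinged |
| This paper | Necessary and sufficient condition | Generic initialization | Convex pairwise |

*Table 1: Analyses of the layer-peeled model. CE is cross-entropy and MSE is mean squared error.*

In this paper we locate the boundary. Our contributions are as follows.

- We prove that a pairwise loss with nonzero slope at infinity collapses only from a null set of initializations (Theorem 2).
- Without regularization, we characterize the pairwise losses that collapse with positive probability. For these losses, the probability under Gaussian initialization tends to one with the width (Theorem 3).
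- With explicit feature regularization, we prove convergence far from the ETF for every pairwise loss with vanishing slope, and for CE (Theorems 4 and 5). No decay rate or strict convexity is assumed.
- Together, these results give a zero–one law governed by the slope at infinity (Corollary 6).

## 2 Margin Losses

There are $C\ge3$ classes with $N$ examples each. Put $n=CN$ and $d=C-1$, and let the feature dimension be $p\ge d$. Biases are omitted. We consider losses of the form

$$\ell(z,y)=\psi\big((z_y-z_j)_{j\ne y}\big)$$

(see Wang and Scott, 2024), and write $L$ for the average loss as a function of the logit matrix. The following is assumed throughout.

**(A)** *The function $\psi$ is convex, differentiable, symmetric and nonincreasing in each argument, and $\nabla\psi(0)\ne0$. The gradient $\nabla L$ is bounded and Lipschitz on each sublevel set of $L$.*

The loss is **pairwise** if $\psi(m)=\sum_j\varphi(m_j)$ (Weston and Watkins, 1999; Zhang, 2004). Its **slope** $g=-\varphi'$ is nonnegative and nonincreasing, and we put $g_\infty=\lim_{m\to\infty}g(m)$. The unhinged loss with trade-off parameter $1/(C-1)$ has constant slope. The logistic, exponential and squared hinge losses have $g_\infty=0$. CE satisfies (A) with $\psi(m)=\log(1+\sum_je^{-m_j})$.

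**Coordinates.** The mean prototype neither moves nor affects the loss, so we discard it. Identify $\mathbf 1^\perp\subset\mathbb R^C$ with $\mathbb R^d$, and let $v_c\in\mathbb R^d$ be the projection of the $c$-th basis vector. The centered prototypes are $W\in\mathbb R^{p\times d}$, the features are $H\in\mathbb R^{p\times n}$, and the logits are $Z=W^\top H$. The margins $m_{ij}=(v_{y_i}-v_j)^\top z_i$, $j\neq y_i$, are linear coordinates on the space of logits. We also index them by $k=(i,j)$.

The label matrix $Y=N^{-1/2}[v_{y_1},\dots,v_{y_n}]$ satisfies $YY^\top=I_d$, and all its margins equal $N^{-1/2}$. With $G=-\nabla L(Z)$, decompose orthogonally

$$Z=uY+Z_\perp,\qquad G=\kappa Y+G_\perp .$$

The mean margin of $Z$ is $u/\sqrt N$. Define

$$f(u)=L(uY),\qquad \rho(u)=-f'(u)/d,\qquad J(Z)=L(Z)-f(u).$$

By symmetry, $-\nabla L(uY)=\rho(u)Y$, and $\rho(0)>0$. For pairwise losses, $\rho(u)=g(u/\sqrt N)/\sqrt N$. Norms are Frobenius unless marked otherwise, and $\hat W=W/\|W\|$.

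**Dynamics.** For $\lambda\ge0$, the gradient flow of $F=L(W^\top H)+\frac\lambda2\|H\|^2$ is

$$W'=HG^\top,\qquad H'=WG-\lambda H. \tag{1}$$

For $X=(W,H)$ it reads $X'=XA(G)$, where $A(G)=\begin{pmatrix}0&G\\G^\top&-\lambda I\end{pmatrix}$. Proportional time-varying learning rates with divergent integral reduce to (1) by changing time and rescaling $H$.

A trajectory **collapses** if

$$\hat W^\top\hat W\to I_d/d\qquad\text{and}\qquad \hat H-\hat WY\to0 .$$

The first limit is the simplex ETF property. The second is within-class collapse together with self-duality. Let $\mathcal B$ be the set of initializations that collapse.

For the unhinged loss, $G=\kappa Y$ with a constant $\kappa>0$. The matrix $A(\kappa Y)$ acts as $\begin{pmatrix}0&\kappa\\\kappa&-\lambda\end{pmatrix}$ on rows $(w,\tilde wY)$, and as $-\lambda$ on their orthogonal complement. Let $q_\kappa\in(0,1]$ solve $\kappa(1-q^2)=\lambda q$. The only positive eigenvalue is $\mu=\kappa q_\kappa$, with eigenspace $E_\kappa=\{(w,q_\kappa wY)\}$. Hence, as in X. Zhou et al. (2023),

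$$e^{-\mu t}X(t)\to(U_0,q_\kappa U_0Y),\qquad U_0=\frac{W(0)+q_\kappa H(0)Y^\top}{1+q_\kappa^2}. \tag{2}$$

For other losses, the next lemma takes the place of this formula.

**Lemma 1 (Comparison with the Unhinged Loss).** *The flow exists for all $t\geq 0$, and $G(t)$ is bounded. We have $\kappa\ge0$ and $J\ge0$. The imbalance $D=WW^\top-HH^\top$ satisfies*

$$D'=2\lambda HH^\top. \tag{3}$$

*Where $W,H\ne0$, put $q=\|H\|/\|W\|$ and $\Gamma=\kappa-\langle G,Z\rangle/(\|W\|\|H\|)$. Then $\Gamma$ is bounded and*

$$q'=(1-q^2)(\kappa-\Gamma)-\lambda q,\qquad(\log\|W\|)'=q(\kappa-\Gamma),\qquad q\Gamma\ge \frac{J(Z)}{\|W\|^2}. \tag{4}$$

For $\lambda=0$, identity (3) is the conservation law of Arora et al. (2018) and Du et al. (2018).

## 3 Main Theoretical Results

We first identify the obstruction, and then treat the unconstrained and regularized cases. **Proofs are given in Appendix B.**

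### 3.1 The Asymptotically Unhinged Case

**Theorem 2 (An Unhinged Tail Prevents Collapse).** *Let the loss be pairwise with $g_\infty>0$. For every $\lambda\ge0$ and $p\ge d$, the set $\mathcal B$ has Lebesgue measure zero.*

**Remark.** The loss may be strictly convex, and $g$ may approach $g_\infty$ so slowly that (1) is not an integrable perturbation of the unhinged flow. The proof uses only that $\log g$ has finite total variation near infinity.

### 3.2 The Unconstrained Case

**Theorem 3 (Classification without Regularization).** *Let the loss be pairwise, $\lambda=0$ and $p\ge d$. Then $\mathcal B$ has positive measure if and only if*

$$g(m)>0\ \text{ for all }m\qquad\text{and}\qquad g_\infty=0 .$$

*In that case $\mathcal B$ contains a nonempty open set. Moreover, if $X(0)$ has independent $\mathcal N(0,\sigma^2/p)$ entries, with $C$, $N$ and $\sigma>0$ fixed, then the probability of collapse tends to one as $p\to\infty$.*

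**Remark.** There are thus exactly two ways to fail. A loss whose slope reaches zero stops training too early. A loss whose slope stays away from zero never forgets its initialization.

### 3.3 The Regularized Case

We now take $\lambda>0$. This is the explicit feature regularization advocated by X. Zhou et al. (2023), here with unpenalized prototypes. Pairwise structure can be replaced by the requirement that the loss bends across the ray of equal margins whenever it bends along it.

**(B)** *There is $b>0$ such that, for $0\le v\le m$,*

$$\psi(m+v,m-v,m,\dots,m)-\psi(m\mathbf 1)\ \ge\ b\,\big[\psi((m+v)\mathbf 1)+\psi((m-v)\mathbf 1)-2\psi(m\mathbf 1)\big].$$

All pairwise losses and CE satisfy (B), and it cannot simply be dropped (Appendix A).

**Theorem 4 (Collapse under Every Vanishing Slope).** *Let $\lambda>0$. Assume (B) and $\rho(u)\to0$ as $u\to\infty$. If $D(t_0)$ has $d$ positive eigenvalues at some time $t_0$, then the trajectory collapses.*

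The hypothesis requires neither proximity to the ETF nor correct classification. The next theorem shows that it is typical.

**Theorem 5 (Initializations That Collapse).** *Let $\lambda$ and the loss be as in Theorem 4. Its hypothesis on $D$ holds, and so the trajectory collapses, in each of the following cases.*

1. *$p\ge d+n$ and $X(0)$ has full column rank.*
2. *The $d$-th singular value of $W(0)$ exceeds $\|H(0)\|_{\rm op}$.*
3. *$X(0)=\varepsilon X_0$, for almost every $X_0$ and all $0<\varepsilon<\varepsilon_0(X_0)$.*
4. *$G(t)\to0$, and $X(0)$ lies outside a fixed null set.*

Cases 2–4 hold for every $p\ge d$. For a loss bounded below, $G(t)\to0$ whenever the training loss tends to its infimum. Combining Theorems 2 and 5 gives our main conclusion.

**Corollary 6 (Zero–One Law).** *Let the loss be pairwise and $\lambda>0$. For every $p\ge d$, the set $\mathcal B$ has positive measure if and only if $g_\infty=0$. For $p\ge d+n$, almost every initialization collapses if $g_\infty=0$, and almost none does if $g_\infty>0$.*

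**Remark.** The proof of Theorem 4 compares the determinant and the trace of $D$. Their normalized ratio increases up to an integrable error, and it gains from the Jensen gap $J$. The unhinged loss has $J\equiv0$. When the slope vanishes at infinity, a persistent distortion would produce an infinite gain, which is impossible. This ratio is a matrix relative of the Kullback–Leibler Lyapunov function that Garrod et al. (2025) use for CE with frozen singular vectors. Here the singular vectors move, and the main work is to cancel the resulting error terms.

## 4 Insights

**Exponential tails are not what causes collapse.** The slope $g(m)=1/\log(e+m_+)$ falls on the same side of Theorem 3 and Corollary 6 as $e^{-m}$. In contrast, the strictly convex loss $\varphi(m)=\log(1+e^{-m})-\varepsilon m$ almost never collapses, for every $\varepsilon>0$.

**Feature regularization enlarges the class of collapsing losses.** For the squared hinge loss with $p\ge d+n$, almost no initialization collapses at $\lambda=0$. Almost every initialization collapses at any $\lambda>0$.

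**Exponential growth excludes collapse.** If $g_\infty=0$, inequality (10) below gives $\|X(t)\|\le e^{o(t)}$. By Theorem 2, almost no trajectory of a pairwise loss can therefore both collapse and grow exponentially, as the unhinged flow does.

## 5 Conclusion

Among the pairwise losses considered here, an unhinged tail is the only obstruction to Neural Collapse once features are regularized. Without regularization, the only further obstruction is a slope that reaches zero.

Two strengthenings are not proved here. One is that the positive-measure set in Theorem 3 has full measure. The other is that the condition $G(t)\to0$ can be removed from Theorem 5 when $p<d+n$. Losses that are not monotone functions of the margins, such as MSE and label smoothing, lie outside (A).

---

## Appendix A. Clarification of Condition (B)

Pairwise losses satisfy (B) with equality for $b=1/d$.

For CE, put $\Delta=e^{-m-v}+e^{-m+v}-2e^{-m}$. All margins in (B) are nonnegative, so the left side is at least $\Delta/(d+1)$. By concavity of the logarithm, the bracket on the right is at most $d\Delta$. Thus $b=1/(d(d+1))$ works.

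To see that some condition is needed, take $C=4$, $p=3$ and $\psi(m)=\exp(-\frac13\sum_jm_j)$. This loss satisfies (A) and $\rho\to0$. Let $H(0)=0$, and let the prototypes be the points $(\pm1,\pm2,\pm3)$ with an even number of minus signs. They have zero sum and equal norms. At every point $(\alpha W(0),\beta W(0)Y)$, all examples therefore have the same mean margin, so $G$ is a multiple of $Y$. The flow stays among these points and does not collapse, although $D(0)\succ0$.

## Appendix B. Proofs

The letters $c,K$ denote positive constants that may change from line to line. Derivatives of locally Lipschitz functions are understood almost everywhere. Flow maps are locally bi-Lipschitz, so they pull null sets back to null sets.

### B.1 Proof of Lemma 1 and Two Auxiliary Lemmas

**Proof of Lemma 1.** Since $F$ decreases, $Z$ stays in a sublevel set of $L$. Thus $G$ is bounded, and (1) has a global solution. The loss is nonincreasing in the direction $Y$, so $\kappa\ge0$.

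Let $\chi(m)=\psi(m\mathbf 1)$. Let $m_i$ be the margin vector of example $i$, $\bar m_i$ its mean, and $\bar m$ the overall mean. Then

$$nJ(Z)=\sum_i\big[\psi(m_i)-\chi(\bar m_i)\big]+\Big[\sum_i\chi(\bar m_i)-n\chi(\bar m)\Big]. \tag{5}$$

Each bracket is nonnegative by symmetry and Jensen's inequality.

Convexity gives $\langle G,Z_\perp\rangle\le-J(Z)$. Also $\langle Y,Z\rangle=\langle WY,H\rangle\le\|W\|\|H\|$. Hence $\langle G,Z\rangle\le\kappa\|W\|\|H\|-J(Z)$, which is the inequality in (4). The identities follow by differentiation, and $|\Gamma|\le\kappa+\|G\|$. ∎

**Lemma 7.** *If $h$ is positive, nonincreasing and tends to zero, then $\int_1^\infty\big(1-h(\alpha v)/h(v)\big)\,dv/v=\infty$ for every $\alpha>1$.*

**Proof.** The integral equals $\int_1^\alpha\sum_{l\ge0}\big(1-h(\alpha^{l+1}v)/h(\alpha^lv)\big)\,dv/v$. For each $v$, the ratios lie in $(0,1]$ and have product zero. The sum therefore diverges. ∎

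**Lemma 8.** *Assume (B). For every $\varepsilon>0$ there are $c>0$ and $\delta\in(0,1)$ such that $u>0$ and $\|Z_\perp\|\ge\varepsilon u$ imply*

$$J(Z)\ge cu\big[\rho((1-\delta)u)-\rho((1+\delta)u)\big].$$

**Proof.** Put

$$\Delta(m,v)=\chi(m+v)+\chi(m-v)-2\chi(m)=\int(v-|x-m|)_+\,d\chi'(x).$$

A vector in $\mathbb R^l$ with mean $m$ and an entry at distance at least $lv$ from $m$ majorizes $(m+v,m-v,m,\dots,m)$. Symmetric convex functions are monotone under majorization.

By hypothesis, some margin satisfies $|m_{ij}-\bar m|\ge2\alpha\bar m$, where $\alpha=\alpha(\varepsilon)\in(0,\frac12]$. Set $v=\alpha\bar m/(2dn)$.

If some $|\bar m_l-\bar m|\ge nv$, the last bracket in (5) is at least $\Delta(\bar m,v)$. Otherwise $|m_{ij}-\bar m_i|\ge d\cdot2nv$ and $2nv\le\bar m_i$. By (B) and the integral formula, the $i$-th bracket is then at least $b\Delta(\bar m_i,2nv)\ge b\Delta(\bar m,v)$.

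Finally, $\Delta(\bar m,v)\ge\frac v2[\chi'(\bar m+\frac v2)-\chi'(\bar m-\frac v2)]$ and $\chi(m)=f(\sqrt Nm)$. ∎

### B.2 Proof of Theorem 2

We show that, late in a collapsing trajectory, slightly rescaling one row of $X$ destroys collapse. Put $\kappa_\infty=g_\infty/\sqrt N$ and $A_\infty=A(\kappa_\infty Y)$. Let $q_\infty$, $\mu$ and $E$ be the corresponding quantities in (2).

**Step 1: the late regime.** On a collapsing trajectory, $Z=\|W\|\|H\|(Y/d+o(1))$, so $\Gamma\to0$. Also $\kappa\ge\kappa_\infty$. By (4), $\liminf q>0$ and $\|W\|\to\infty$. Thus all margins diverge, $G\to\kappa_\infty Y$, and $q\to q_\infty$. Consequently $\hat X$ approaches

$$\mathcal K=\{X=(W,q_\infty WY):\ W^\top W\propto I_d,\ \|X\|=1\}.$$

Let $\mathcal S_\eta\subset\mathcal B$ consist of the initializations for which

$$\operatorname{dist}(\hat X(t),\mathcal K)\le\eta\quad\text{and}\quad g(m_k(t)/2)-g_\infty\le\eta\qquad\text{for all }t\ge0\text{ and all }k.$$

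Every collapsing trajectory lies in $\mathcal S_\eta$ at some integer time. It suffices to prove that $\mathcal S_\eta$ is null for one $\eta>0$.

For small $\eta$, trajectories in $\mathcal S_\eta$ satisfy $\|A(G)-A_\infty\|\le K\eta$ and $X'=\mu X+O(\eta\|X\|)$. Hence

$$\|X\|'\ge\tfrac\mu2\|X\|,\qquad m_k\ge c\|X\|^2,\qquad m_k'\ge\mu m_k. \tag{6}$$

Constants in this proof do not depend on $\eta$.

**Step 2: no row outgrows $X$.** We claim that every row vector solving $x'=xA(G(t))$ satisfies

$$\frac{\|x(t)\|}{\|X(t)\|}\le K\frac{\|x(s)\|}{\|X(s)\|}\qquad(s\le t). \tag{7}$$

We use a standard invariant cone argument (see Wojtkowski, 1985). Split $x=x_E+x_\perp$ along $E$ and its orthogonal complement. Since $A(G)$ is symmetric, cross terms cancel and

$$(\|x_E\|^2-\|x_\perp\|^2)'\ge2(\mu-K\eta)\|x_E\|^2-2K\eta\|x_\perp\|^2 .$$

The cone $\|x_E\|>\|x_\perp\|$ is therefore forward invariant.

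Let $\mathcal V$ be the $d$-dimensional column space of a point of $\mathcal K$ nearest to $\hat X(s)$. For $a\in\mathcal V$, the solution $y=a^\top X$ satisfies

$$\|y_E(s)\|\ge c\|a\|\|X(s)\|,\qquad\|y_\perp(s)\|\le\tfrac12\|y_E(s)\|.$$

By cone invariance, $a\mapsto y_E(t)$ is injective, hence onto $E$. Choose $a$ so that $z=x-y$ has $z_E(t)=0$. Then $\|z_E\|\le\|z_\perp\|$ on $[s,t]$.

At time $s$ this gives $\|y_E\|\le2\|x\|+\frac12\|y_E\|$. So $\|a\|\|X(s)\|$ and $\|z(s)\|$ are at most $K\|x(s)\|$. On $[s,t]$ it gives $\|z_\perp\|'\le K\eta\|z_\perp\|\le\frac\mu2\|z_\perp\|$. Together with (6) and $\|y(t)\|\le\|a\|\|X(t)\|$, this proves (7).

**Step 3: perturbations persist.** Let $P_j$ be the projector onto the $j$-th coordinate of $\mathbb R^p$. Let $\tilde X$ solve (1) from $(I+\varepsilon P_j)X(0)$, and put $r=\sup_{[0,t]}\|\tilde X-X\|/\|X\|$.

While $r$ is small, (6) gives $|\tilde m_k-m_k|\le K_0rm_k$ with $K_0r\le\frac12$. Using $dt\le dm_k/(\mu m_k)$, we obtain

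$$\begin{aligned}\int_0^t|g(\tilde m_k)-g(m_k)|&\le\frac1\mu\int_{m_k(0)}^\infty\big[g((1-K_0r)m)-g((1+K_0r)m)\big]\frac{dm}m\\&=\frac1\mu\int_{(1-K_0r)m_k(0)}^{(1+K_0r)m_k(0)}(g(m)-g_\infty)\frac{dm}m\ \le\ K\eta r .\end{aligned}$$

Now $(\tilde X-X)'=(\tilde X-X)A(G)+\tilde X(A(\tilde G)-A(G))$. Variation of constants and (7) yield

$$\|\tilde X(t)-(I+\varepsilon P_j)X(t)\|\le K\eta r\|X(t)\|.$$

Thus $r\le|\varepsilon|+K\eta r$. For small $\eta$ and $\varepsilon$, continuity gives $r\le2|\varepsilon|$ for all time. With $w$ the $j$-th row of $W$, it follows that

$$\tilde W^\top\tilde W=W^\top W+2\varepsilon\,w^\top w+O(\eta|\varepsilon|+\varepsilon^2)\|W\|^2 .$$

For some $j$, we have $\|w\|^2\ge\|W\|^2/p$ along an unbounded sequence of integer times. Call the corresponding Borel set $\mathcal S_{\eta,j}$. Since $d\ge2$, the traceless part of $w^\top w$ has norm at least $\|w\|^2/\sqrt2$. That of $W^\top W$ is $o(\|W\|^2)$.

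Fix $\eta$ small compared with $1/p$. Then $\tilde X$ fails to collapse for all small $\varepsilon\ne0$. So $\mathcal S_{\eta,j}$ meets each orbit of the scaling of row $j$ in isolated points. It is null by Fubini's theorem in polar coordinates. ∎

### B.3 Proof of Theorem 3

**Necessity.** Theorem 2 covers $g_\infty>0$. Suppose instead that $g(m_0)=0$ for some $m_0$. The flow is stationary once all margins exceed $m_0$, so $\|W\|\|H\|$ is bounded on a collapsing trajectory. Since $D$ is conserved, $X$ is bounded, and $D=(\operatorname{tr}D)\hat W\hat W^\top+o(1)$. Hence

$$d\,D(0)^2=(\operatorname{tr}D(0))\,D(0).$$

This polynomial identity in $X(0)$ fails when $H=0$ and $W$ has rank one. It therefore holds only on a null set.

**Sufficiency.** Assume $g>0$ and $g_\infty=0$. Constants below are independent of $p$. Let $X_c$ be a point nearest to $X$ in the closed cone

$$\mathcal C=\{(W,WY):W^\top W\propto I_d\}.$$

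Put $\xi=X-X_c$, which is orthogonal to $X_c$, and let $\theta=\|\xi\|/\|X\|$ and $\zeta=\|Z_\perp\|/\|X\|^2$. Collapse follows from $\theta\to0$. We work where $\theta\le\theta_0$, a small constant.

*Step 1: the derivative of the angle.* We have

$$\|X\|^2(\theta^2)'=2\langle\xi,XA(G)\rangle-2\theta^2\langle X,XA(G)\rangle,\qquad A(G)=\kappa A(Y)+A(G_\perp).$$

Since $X_cA(Y)=X_c$ and $\|A(Y)\|_{\rm op}=1$, the first summand contributes $2\kappa(1-\theta^2)(\langle\xi,\xi A(Y)\rangle-\|\xi\|^2)\le0$. Since $\langle X_c,X_cA(G_\perp)\rangle=0$, the second contributes

$$(2-4\theta^2)\langle G_\perp,Z_\perp\rangle+\langle\xi,\xi A(G_\perp)\rangle .$$

Let $m_-$ and $m_+$ be the smallest and largest margins. Margins are linear coordinates, so $\|Z_\perp\|\asymp m_+-m_-$ and $\|G_\perp\|\asymp g(m_-)-g(m_+)$. Monotonicity of $g$ gives

$$\langle G_\perp,Z_\perp\rangle=\frac1{n^2d}\sum_{k<l}(g(m_k)-g(m_l))(m_k-m_l)\le-c\|G_\perp\|\|Z_\perp\|.$$

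Therefore

$$(\theta^2)'\le-\|G_\perp\|(c\zeta-\theta^2). \tag{8}$$

*Step 2: an error bound.* Scale so that $\|X\|=1$. Then $S=W^\top W$ and $uI$ are close to $I/(2d)$. From $W^\top DW=S^2-ZZ^\top$ and the smoothness of the matrix square root,

$$S=uI+\tfrac12(Z_\perp Y^\top+YZ_\perp^\top)+O(\zeta^2+\|D\|).$$

The linear term is traceless, so

$$\|H-WY\|^2=2(\operatorname{tr}S-du)-\operatorname{tr}D=O(\zeta^2+\|D\|).$$

Also $W$ is within $O(\zeta+\|D\|)$ of $\sqrt u\,WS^{-1/2}$. Undoing the scaling,

$$\theta^2\le K_1\big(\zeta^2+\|D\|/\|X\|^2\big). \tag{9}$$

*Step 3: an invariant region.* Let $\vartheta^2=\max\{\theta^2,\,2K_1\|D\|/\|X\|^2\}$ and $\mathcal U=\{X\neq0:\vartheta<\theta_0\}$. This set is open and nonempty. Where $\vartheta=\theta>0$, (9) gives $\zeta\ge c\theta$, and then (8) gives $\theta'\le-c\|G_\perp\|$.

In $\mathcal U$, all margins are comparable to $v=\|X\|^2/(2d\sqrt N)$. From $(\|X\|^2)'=4\langle G,Z\rangle$ we get $v'/v\asymp g(m_-)>0$. Hence $\vartheta$ is nonincreasing, $\mathcal U$ is invariant, and $v\to\infty$.

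Suppose $\vartheta\to\theta_\infty>0$. Then eventually $\vartheta=\theta$, so $\int^\infty\|G_\perp\|\,dt<\infty$. The identity $2du=\|X\|^2-\|H-WY\|^2$ gives $(1-K\theta^2)v\le\bar m\le v$. Thus $m_-\le v$ and

$$m_+\ge(1+c\theta-K\theta^2)v\ge\alpha v$$

for a constant $\alpha>1$. It follows that

$$\|G_\perp\|\ge c\Big(1-\frac{g(\alpha v)}{g(v)}\Big)\frac{v'}v,$$

which contradicts Lemma 7. So $\mathcal U\subset\mathcal B$.

*Step 4: Gaussian initialization.* The Gram matrix $M=X^\top X$ solves the closed equation $M'=A(G)M+MA(G)$, which does not involve $p$. The quantity $\vartheta$ is a continuous function of $M$, because

$$\|X_c\|=\frac{\|W+HY^\top\|_*}{\sqrt{2d}},\qquad\|D\|^2=\|W^\top W\|^2-2\|Z\|^2+\|H^\top H\|^2,$$

where $\|\cdot\|_*$ is the nuclear norm.

From $M(0)=\sigma^2I$, the solution is $M=\sigma^2e^{2\tau A(Y)}$, where $\tau'=\rho(\sigma^2\sinh2\tau)$. Since $\rho>0$, we have $\tau\to\infty$ and $\vartheta\to0$. So this solution enters $\mathcal U$ in finite time. Under the Gaussian law, $M(0)\to\sigma^2I$ in probability. Continuous dependence on the initial value completes the proof. ∎

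### B.4 Proof of Theorem 4

Constants may depend on the trajectory. For $t\ge t_0$ we have $WW^\top\succeq D(t)\succeq D(t_0)$, so $W$ has rank $d$ and stays away from zero. Zeros of $H$ are isolated, because $H'=\rho(0)WY\neq 0$ there. Thus (4) holds almost everywhere.

**Step 1: $\operatorname{tr}D\to\infty$ and $q\to0$.** By convexity and $\rho\to0$, for each $\varepsilon>0$ and all $W,H$,

$$\langle G,Z\rangle\le L(0)-L(Z)\le f(0)-f(u)\le\varepsilon\|W\|\|H\|+K_\varepsilon. \tag{10}$$

For $\varepsilon\le\lambda/2$, this gives $(\|H\|^2)'\le\varepsilon\operatorname{tr}D+2K_\varepsilon-\lambda\|H\|^2$. Since $\operatorname{tr}D$ is nondecreasing,

$$\|H(t)\|^2\le\|H(0)\|^2+\big(\varepsilon(\operatorname{tr}D(t))_++2K_\varepsilon\big)/\lambda. \tag{11}$$

Suppose $\operatorname{tr}D$ is bounded. Then $X$ and $X'$ are bounded, and $H\in L^2$ by (3). Hence $H\to0$, $W'\to0$ and $G\to\rho(0)Y$. But then $H(t+1)-H(t)=\rho(0)W(t)Y+o(1)$ forces $W\to0$, a contradiction. So $\operatorname{tr}D\to\infty$, and (11) gives $q\to0$.

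**Step 2: the volume functional.** Choose $Q\in\mathbb R^{p\times d}$ with orthonormal columns and $Q^\top D(t_0)Q\succ0$. Put

$$W_1=Q^\top W,\qquad R=W_1^{-1}Q^\top H,\qquad D_1=Q^\top DQ=W_1(I-RR^\top)W_1^\top .$$

By (3), $W_1W_1^\top\succeq D_1(t)\succeq D_1(t_0)\succ0$. So $W_1^{-1}$ is bounded and $\|R\|_{\rm op}<1$. As is usual for two-layer linear models (Fukumizu, 1998), a Riccati equation appears:

$$R'=G-\lambda R-RG^\top R .$$

For large $t$, the function

$$V=\tfrac1d\log\det D_1-\log\operatorname{tr}D$$

is bounded above, because $\det D_1\le(\|W\|^2/d)^d$ and $\operatorname{tr}D=(1-q^2)\|W\|^2$.

Put $\Omega=R-qY$ and $\omega=\langle\Omega,Y\rangle$. Use (3), and bound the convex function $x/(1-x)$ below by its tangent at $q^2$. This gives

$$V'=\frac{2\lambda}d\operatorname{tr}\big[(I-RR^\top)^{-1}RR^\top\big]-\frac{2\lambda q^2}{1-q^2}\ \ge\ \frac{2\lambda}{d(1-q^2)^2}\big(2q\omega+\|\Omega\|^2\big). \tag{12}$$

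**Step 3: controlling the term $q\omega$.** Define operators on $\mathbb R^{d\times n}$ by $\mathcal P\Omega=\Omega+\Omega Y^\top Y$ and $\mathcal T\Omega=Y\Omega^\top Y$. They are self-adjoint and commute. They satisfy $\|\mathcal T\|_{\rm op}\le1$, $\mathcal TY=Y$ and $\mathcal PY=2Y$. The Riccati equation and (4) give

$$\Omega'=(I-q^2\mathcal T)(G_\perp+\Gamma Y)-\lambda\Omega-q(YG^\top\Omega+\Omega G^\top Y)-\Omega G^\top\Omega .$$

Pairing with $Y$,

$$\omega'=d(1-q^2)\Gamma-(\lambda+2q\kappa)\omega-q\langle G_\perp,\mathcal P\Omega\rangle+O(\|\Omega\|^2).$$

The term containing $G_\perp$ has no sign and is only linear in $\Omega$. We cancel it with the correction

$$\omega_2=\tfrac q2\big\langle\Omega,\mathcal P(I-q^2\mathcal T)^{-1}\Omega\big\rangle .$$

Since $G$, $q'$ and $\Omega$ are bounded,

$$\omega_2'=q\langle G_\perp,\mathcal P\Omega\rangle+2q\Gamma\omega+O(\|\Omega\|^2).$$

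Hence $x=\omega+\omega_2$ satisfies

$$x'=\big(d(1-q^2)+2q\omega\big)\Gamma-(\lambda+2q\kappa)x+O(\|\Omega\|^2).$$

After a large time $t_1$, the coefficient of $\Gamma\geq0$ is at least one, and $\lambda\le\lambda+2q\kappa\le2\lambda$. Put $y(t)=\int_{t_1}^te^{-2\lambda(t-\tau)}\Gamma(\tau)\,d\tau$. Then

$$x(t)\ge y(t)-|x(t_1)|e^{-\lambda(t-t_1)}-K_2\int_{t_1}^te^{-\lambda(t-\tau)}\|\Omega(\tau)\|^2d\tau, \tag{13}$$

where $K_2$ does not grow with $t_1$.

For large $t_1$ we also have $2q\omega+\|\Omega\|^2\ge2qx+\frac12\|\Omega\|^2$, and the prefactor in (12) lies in $[2\lambda/d,4\lambda/d]$. Insert (13) into (12) and integrate:

$$V(T)-V(t_1)\ge-K+\frac{4\lambda}d\int_{t_1}^Tqy\,dt+\frac{\lambda-8K_2\sup_{t\ge t_1}q}{d}\int_{t_1}^T\|\Omega\|^2dt .$$

Since $q\to0$, we can fix $t_1$ so that the last coefficient is positive. As $V$ is bounded above, $qy$ and $\|\Omega\|^2$ are integrable. By (12) and (13), $V'$ is then bounded below by an integrable function. So $V$ has a finite limit.

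Since $|x|\le K\|\Omega\|$, (13) also shows that $y$ is bounded and square integrable. From $q'\ge-\Gamma-\lambda q$ and $y'=\Gamma-2\lambda y$,

$$(qy+y^2/2)'\ge q\Gamma-3\lambda qy-2\lambda y^2 .$$

Thus $q\Gamma$ is integrable. By (4), we have proved

$$\int^\infty\|\Omega\|^2dt<\infty,\qquad\int^\infty\frac{J(Z)}{\|W\|^2}\,dt<\infty. \tag{14}$$

**Step 4: the prototypes stay well conditioned.** The function $\Omega$ is Lipschitz and square integrable, so $\Omega\to0$ and $R\to0$. The residual $\Xi=H-WR$ solves $\Xi'=-\lambda\Xi-\Xi G^\top R$, so it decays exponentially.

Moreover, $(WW_1^{-1})'=\Xi G^\top W_1^{-1}$. Hence $WW_1^{-1}$ converges to a matrix $P$. It satisfies $Q^\top P=I$, and so has rank $d$. With $S=W^\top W$ and $\Sigma=dS/\|W\|^2$,

$$\det\Sigma=d^{\,d}e^{dV}\big(\det(P^\top P)+o(1)\big).$$

Since $\operatorname{tr}\Sigma=d$, it follows that $\det\Sigma$ converges to a number in $(0,1]$. In particular, $\Sigma^{-1}$ is bounded.

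**Step 5: the features equilibrate.** Let $H_*$ minimize the strongly convex function $F(W,\cdot)$. Put $Z_*=W^\top H_*$ and $G_*=-\nabla L(Z_*)$. Then

$$H_*=WG_*/\lambda,\qquad G_*=\lambda S^{-1}Z_*.$$

So $Z_*=Z_*(S)$ is the minimizer of $L(Z)+\frac\lambda2\langle Z,S^{-1}Z\rangle$, and it is nonzero. Monotonicity of $\nabla L$ gives

$$\|Z_*(S)-Z_*(\tilde S)\|\le\|\tilde S\|_{\rm op}\|S^{-1}-\tilde S^{-1}\|_{\rm op}\|Z_*(S)\|. \tag{15}$$

We have $\|S'\|=O(q\|W\|^2)$. By (15) and Step 4, the quantity $\nu=\|Z_*\|/\|W\|\asymp\|H_*\|$ satisfies $(\log\nu)'\to0$.

Applying (10) to $\lambda\|H_*\|^2=\langle G_*,Z_*\rangle$ gives $\|H_*\|=o(\|W\|)$. Hence $G_*\to0$.

The function $W\mapsto F(W,H_*)$ has gradient $-H_*G_*^\top$. By strong convexity, the gap $\mathcal E=F(W,H)-F(W,H_*)$ obeys

$$\mathcal E'=-\|H'\|^2-\|W'\|^2+\langle H_*G_*^\top,W'\rangle\le-2\lambda\mathcal E+\tfrac14\|H_*\|^2\|G_*\|^2 .$$

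Thus $(\mathcal E/\nu^2)'\le-\lambda\mathcal E/\nu^2+o(1)$ for large $t$, so $\mathcal E=o(\nu^2)$. Since $\mathcal E\ge\frac\lambda2\|H-H_*\|^2$,

$$\|H-H_*\|=o(\|H_*\|). \tag{16}$$

**Step 6: the distortion vanishes.** We use $s=\operatorname{tr}D/d$ as a clock. It tends to infinity, $s'/s\asymp q^2$, and $S=(1+o(1))s\Sigma$. Let $u_s>0$ solve $\rho(u_s)=\lambda u_s/s$, so that $Z_*(sI)=u_sY$.

Suppose $\lim\det\Sigma<1$. Then $\|\Sigma-I\|\ge2\varepsilon$ for some $\varepsilon>0$ and all large $t$. Take $\delta$ from Lemma 8, and let $\eta>0$ be small. Call a time *good* if

$$q>0,\qquad\|\Omega\|\le\eta q,\qquad\|\Xi\|\le\eta q\|W\|.$$

By (14) and the decay of $\Xi$, the integral of $q^2$ over all other times is finite.

At large good times, the identity $Z=qSY+S\Omega+W^\top\Xi$ and (16) give

$$Z=qs(\Sigma Y+O(\eta)),\qquad Z_*=qs(\Sigma Y+O(\eta)),\qquad G_*=\lambda q(Y+O(\eta)),$$

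with constants independent of $\eta$. In particular, $u=qs(1+O(\eta))$ and $\|Z_\perp\|\ge\varepsilon u$.

Put $\beta=u_s/(qs)$. Monotonicity of $\nabla L$ gives $\langle G_*-\rho(u_s)Y,\,Z_*-u_sY\rangle\le0$, which becomes

$$d(1-\beta)^2\le K\eta(1+\beta).$$

Hence $\beta=1+O(\sqrt\eta)$. Fix $\eta$ so small that $(1-\delta)u\le u_s$ and $(1+\delta)u\ge\alpha u_s$, where $\alpha=1+\delta/2$. Since $u_s\rho(u_s)\asymp q^2s$, Lemma 8 yields

$$\frac{J(Z)}{\|W\|^2}\ge cq^2j(u_s),\qquad j(v)=1-\frac{\rho(\alpha v)}{\rho(v)}\in[0,1],$$

at large good times. With (14), this proves $\int^\infty j(u_s)\,ds/s<\infty$.

But $u_s$ increases with $s$. If it has a finite limit, then $\rho$ vanishes at that limit, and $j(u_s)=1$ eventually. If $u_s\to\infty$, then $\rho>0$ everywhere. In that case $s=\lambda u_s/\rho(u_s)$ gives $ds/s\ge du_s/u_s$, and Lemma 7 applies. In both cases the integral diverges, a contradiction.

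Therefore $\det\Sigma\to1$, and $\operatorname{tr}\Sigma=d$ forces $\Sigma\to I$. By (15), $Z_*=u_s(Y+o(1))$. Then (16) gives $H=(u_s/s)WY+o(\|H\|)$. The trajectory collapses. ∎

### B.5 Proof of Theorem 5

**Cases 1 and 2.** In Case 1, apply Sylvester's law of inertia to $D=X\operatorname{diag}(I_d,-I_n)X^\top$. In Case 2, $D(0)$ is positive definite on the column space of $W(0)$.

**Case 3.** As $\varepsilon\to0$, the path $X(t)/\varepsilon$ converges, uniformly on bounded intervals, to the unhinged flow from $X_0$ with $\kappa=\rho(0)$. By (2), that flow satisfies $e^{-2\mu t}D\to(1-q_\kappa^2)U_0U_0^\top$. Here $q_\kappa<1$, and $U_0$ has rank $d$ for almost every $X_0$. So its imbalance has $d$ positive eigenvalues at some finite time. This is an open condition.

**Case 4.** For an integer $l$, let $\mathcal S_l$ be the set of initializations with $F\le l$ and $\|G(t)\|_{\rm op}\le\lambda/8$ for all $t\ge0$.

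*Step 1: a rank criterion.* On $\mathcal S_l$, the contraction principle gives a unique continuous solution with $\sup_t\|\Theta\|_{\rm op}\le1$ of

$$\Theta(t)=-\int_t^\infty e^{-\lambda(\tau-t)}(G^\top-\Theta G\Theta)(\tau)\,d\tau .$$

It satisfies $\Theta'=\lambda\Theta+G^\top-\Theta G\Theta$. Hence $U=W-H\Theta$ solves $U'=-UG\Theta$, and its column space is constant. If a vector $a$ is orthogonal to this space, then $(a^\top H)'=a^\top H(\Theta G-\lambda I)$, so $a^\top H\to0$.

Suppose that $U$ has rank $d$ and that $D(t)$ is never positive definite on its column space. By monotonicity of $D$ and compactness, some unit vector $a$ in that space has $a^\top D(t)a\le0$ for all $t$. Then

$$(a^\top Da)'=2\lambda\|a^\top H\|^2\ge2\lambda|a^\top Da|,$$

which gives $\int_t^\infty\|a^\top H\|^2=O(e^{-2\lambda t})$. This contradicts $2\|a^\top H\|\ge\|a^\top U\|\ge ce^{-\lambda t/8}$. Thus the hypothesis of Theorem 4 can fail only if $\operatorname{rank}U<d$.

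*Step 2: $\Theta(0)$ is Lipschitz on $\mathcal S_l$.* For two trajectories, write $\Delta$ for differences and a bar for averages. Then

$$\tfrac12(\|\Delta X\|^2)'=2\langle\bar G,\Delta W^\top\Delta H\rangle+\langle\Delta G,\Delta Z\rangle-\lambda\|\Delta H\|^2 .$$

Let $\beta$ be a Lipschitz constant of $\nabla L$ on the open convex set $\{L<l+1\}$. After mollification, the Hessian lies between $0$ and $\beta I$ on the segment joining the two logit matrices. Hence $\langle\Delta G,\Delta Z\rangle\le-\|\Delta G\|^2/\beta$. The first term above is at most $\frac\lambda8\|\Delta X\|^2$, so

$$\int_0^\infty e^{-\lambda t/4}\|\Delta G\|^2dt\le\tfrac\beta2\|\Delta X(0)\|^2 .$$

Also $\|\Delta\Theta\|'\ge\frac{3\lambda}4\|\Delta\Theta\|-2\|\Delta G\|$, and $\Delta\Theta$ is bounded. By the Cauchy–Schwarz inequality,

$$\|\Delta\Theta(0)\|\le2\int_0^\infty e^{-3\lambda t/4}\|\Delta G\|\,dt\le K\|\Delta X(0)\|.$$

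Extend $X(0)\mapsto\Theta(0)$ to a $K_l$-Lipschitz map $\Theta(X)$ on the whole space, and put $U(X)=W-H\Theta(X)$.

*Step 3: the exceptional set is null.* Let $\mathcal N_l$ be the set of $X$ such that $\operatorname{rank}U(X)<d$ and some unit vector $a$ satisfies $a^\top U(X)=0$ and $\|a^\top H\|<1/K_l$.

Fix $r<d$. By the theorems of Lebesgue and Rademacher, almost every point of $\{\operatorname{rank}U=r\}$ is a density point of that set at which $\Theta$ is differentiable. At such a point, every directional derivative $\dot U$ is tangent to the manifold of rank-$r$ matrices. Thus $a^\top\dot Uv=0$ for all unit vectors with $a^\top U=0$ and $Uv=0$.

At a point of $\mathcal N_l$, however, the direction $(av^\top,0)$ gives

$$a^\top\dot Uv\ge1-K_l\|a^\top H\|>0 .$$

Hence $\mathcal N_l$ is null.

Finally, consider a trajectory with $G\to0$ on which $D$ never has $d$ positive eigenvalues. It eventually lies in some $\mathcal S_l$. By Step 1, it lies in $\mathcal N_l$ at all large integer times. Its initialization therefore belongs to a countable union of null sets. ∎
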